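# PERIODIC CONTROL CHARTS ARE WITHIN A CONSTANT FACTOR OF OPTIMAL FOR INVESTIGATING INDEPENDENT TWO-STATE SYSTEMS WITH SUBMODULAR COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ independent two-state (in control, out of control) systems with geometric failure times, whose states must be inferred from reports. Any subset may be investigated and corrected, at a cost which is a nondecreasing submodular function of the subset. It is shown that a policy with no Bayesian updating and no exchange of reports between systems comes within a factor of 45 of the minimum discounted or average cost. Each system is reviewed at a power-of-two interval by a likelihood ratio test on the reports since its last review. The factor does not depend on $n$, the report distributions, the failure rates or the costs. In the discounted case, given the sizes of the tests, a polynomial-time simulation procedure finds such a policy within an expected factor of $180(1+\varepsilon)$.

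## 1. INTRODUCTION

A controller who receives cost reports from many departments must decide which of them to investigate, and when. An unfavorable report may be due to chance, so there is reason to wait for more evidence. Investigations also share work, so there is reason to examine one department while the auditors are examining another. The best decision for each department therefore depends on the evidence about all of them.

Kaplan [7] formulated the problem for one two-state system as a dynamic program whose state is the probability of being in control. Magee [11] and Dittman and Prakash [3] asked how much is lost by using a simple control limit instead, and studied the question numerically. The periodic control chart was given an economic design by Duncan [4], and Shiryaev [15] compared repeated fixed-sample tests with the optimal rule asymptotically for one Brownian process.

Buckman and Miller [1] extended Kaplan's model to $n$ independent systems and solved a problem with 20 state variables by simulation. Their method requires that the parameters satisfy a monotone condition, and that all $n$ systems be corrected together. Once subsets may be corrected the problem is no longer a regenerative stopping problem, and there are $2^n$ decisions at each point of an $n$-dimensional state space.

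We remove both requirements and answer the question about simple rules, up to a constant, for this larger model. The cost of investigation may be any nondecreasing submodular function. Theorem 1 shows that every policy can be replaced by a collection of independent periodic control charts so that neither the investigation cost nor any system's time out of control grows by more than a factor of 45. The same charts work for all such cost functions at once. Thus Bayesian updating, memory of earlier reviews, and the pooling of reports are together worth at most a constant factor. The constant is a worst-case bound and has not been optimized. Where the method of [1] applies, it is far more accurate.

The closest guarantees in the literature concern systems whose needs are known. Roundy [14] showed that power-of-two schedules are nearly optimal for a deterministic inventory system, and Federgruen, Queyranne and Zheng [6] extended this to submodular setup costs. For observed Poisson requests with delay costs, Mari, Pawłowski, Ren and Sankowski [12] obtained a constant factor when the service cost is given by a tree. Lu, Ren and Liu [10] obtained one when each request needs a prescribed set of resources. Those two papers compare with a scheduler who knows the future, and their models are not special cases of ours. In our model failures are hidden, so a policy also decides how many false alarms to raise. It can coordinate these across systems in a way that depends on all the reports. The main step is to show that any policy which corrects failures promptly must nevertheless respond to most members of a fixed, independent family of false alarms.

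Sections 2 and 3 describe the model and the charts, and Section 4 proves the comparison. Section 5 gives a procedure for choosing the review intervals. In the last section we show that the result fails for rules which use only the latest report, and that it fails if submodularity is weakened to subadditivity.

## 2. THE KAPLAN MODEL WITH SELECTIVE INVESTIGATION

There are $n$ systems. In each period system $j$ produces a report with density $f_{1j}$ if it is in control and $f_{2j}$ if it is not. The densities are arbitrary and may be probability mass functions. A period out of control has an expected excess cost $c_j\ge0$. When the reports are the costs themselves, $c_j$ is the difference of their means. Between periods a system in control stays in control with probability $p_j$, where $0<p_j<1$. A system out of control stays there until corrected. We write

$$q_j(w)=1-p_j^{\,w}.$$

At the beginning of period $t$ a set $A_t$ of systems is investigated and returned to control, at a cost $K(A_t)$. Let $K(B\mid A)=K(A\cup B)-K(A)$, and write $K(j\mid A)$ when $B=\{j\}$.

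**Submodular Condition.** $K(\emptyset)=0$, and $K(j\mid A)$ is nonnegative and nonincreasing in $A$.

We assume this condition except in Example 2. Adding elements one at a time shows that $K(B\mid A)$ is nonincreasing in $A$ and that $K(A\cup B)\le K(A)+K(B)$. The cost in [1] is the case where $K$ is constant on nonempty sets. Other cases are a setup charge plus a charge for each system, a hierarchy of plant and department charges, and a nondecreasing concave function of the total workload.

It is convenient to put all policies on one probability space. For each $j$ and $t\ge0$ take independent random variables $\xi_{jt}$, $Y^1_{jt}$ and $Y^2_{jt}$. The *shock* $\xi_{jt}$ is 1 with probability $1-p_j$ and 0 otherwise, and $Y^k_{jt}$ has density $f_{kj}$. Let $X_{jt}$ be 1 if system $j$ is out of control in period $t$ and 0 otherwise. All systems are in control in period $-1$, and

$$X_{jt}=\max(X_{j,t-1},\xi_{jt})\,1\{j\notin A_t\}. \tag{1}$$

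The report is $Y^2_{jt}$ if $X_{jt}=1$ and $Y^1_{jt}$ otherwise. A policy $\pi$ may base $A_t$ on all earlier reports, on the states found in earlier investigations, and on independent randomization.

For a discount factor $0<\alpha<1$ write $\langle a_t\rangle=(1-\alpha)\sum_{t\ge0}\alpha^ta_t$, and define

$$I(\pi)=\langle EK(A_t)\rangle,\qquad u_j(\pi)=\langle P(X_{jt}=1)\rangle,\qquad J(\pi)=I(\pi)+\sum_jc_ju_j(\pi).$$

The objective is to minimize $J$, and its infimum is $J^*$. The cost of operating in control is the same for every policy and is left out. If that cost is nonnegative, including it only improves the ratios below. By (1), no policy has $u_j$ greater than $\bar u_j=\langle q_j(t+1)\rangle$, the value for never investigating.

## 3. PERIODIC REVIEW POLICIES

A *periodic review policy* $\pi_{\mathbf w}$ assigns to each system an interval $w_j\in\{1,2,4,\dots\}\cup\{\infty\}$. If $w_j=\infty$ the system is never investigated, and if $w_j=1$ it is investigated in every period. Otherwise it is reviewed at the beginning of each period $t$ for which $w_j$ divides $t+1$. The review applies the following test to that system's last $w_j-1$ reports.

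Let $g_1$ and $g_2$ be the joint densities of $w-1$ reports of system $j$, in control and out of control. Let $\ell=g_2/g_1$, and let $\theta\in(0,\infty]$ be a median of $\ell$ under $g_2$. The system is investigated with probability $\varphi$, which is 1 if $\ell>\theta$ and 0 if $\ell<\theta$. On $\{\ell=\theta\}$ it is a constant chosen so that $\int\varphi g_2=1/2$. Each system uses its own coin. The size of the test is

$$y_j(w)=\int\varphi g_1,$$

and we set $y_j(1)=1$.

By the Neyman–Pearson lemma, $y_j(w)$ is for $w\ge2$ the least size of any test with power at least $1/2$. Since a test may ignore reports, $y_j(w)$ is nonincreasing in $w$. For normal reports with means $m_1<m_2$ and standard deviation $s$, the rule is to investigate when the average report exceeds $m_2$. Its size is $\Phi(-(m_2-m_1)\sqrt{w-1}/s)$.

For finite $w$ put

$$z_j(w)=q_j(w)+p_j^{\,w}y_j(w)=1-p_j^{\,w}(1-y_j(w)).$$

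Let $d_j(1)=0$, $d_j(\infty)=\bar u_j$, and otherwise $d_j(w)=\min(3q_j(w),\bar u_j)$. Then $d_j$ is nondecreasing.

Throughout, sums over $v$ run over $1,2,4,\dots$ unless $\infty$ is mentioned. For a set $A$, let $R$ contain each $j\in A$ independently with probability $z_j(v)$, and put $K_v(A)=EK(R)/v$. Each $K_v$ is nondecreasing and submodular. Define

$$U(\mathbf w)=\sum_vK_v(\{j:w_j=v\}),\qquad H(\mathbf w)=U(\mathbf w)+\sum_jc_jd_j(w_j).$$

**Proposition 1.** $u_j(\pi_{\mathbf w})\le d_j(w_j)$ and $I(\pi_{\mathbf w})\le U(\mathbf w)$. Therefore $J(\pi_{\mathbf w})\le H(\mathbf w)$.

*Proof.* Consider a system with $2\le w<\infty$ and drop its subscript. Call periods $(k-1)w,\dots,kw-1$ block $k$, and let $b_k=P(X_{kw-1}=1)$, so that $b_0=0$. For a block entered in control, let $r\le q(w)$ be the probability that it contains a shock and that its review does not lead to an investigation. Then

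$$b_k=\tfrac12b_{k-1}+(1-b_{k-1})r,$$

and by induction $b_k\le2r$. In any period of block $k$ the system is out of control with probability at most $b_{k-1}+q(w)\le3q(w)$. The probability of an investigation at the $k$th review is

$$\tfrac12b_{k-1}+(1-b_{k-1})\bigl(q(w)-r+p^wy(w)\bigr)\le z(w).$$

The corresponding bounds for $w=1$ and $w=\infty$ are immediate.

The systems are independent under $\pi_{\mathbf w}$. Hence $EK(A_t)$ is at most the sum of $vK_v(\{j:w_j=v\})$ over those $v$ which divide $t+1$. Finally $(1-\alpha)\sum_{k\ge1}\alpha^{kv-1}\le1/v$. Q.E.D.

The intervals $1$ and $\infty$ are called *admissible* for system $j$, and so is any other power of two with

$$q_j(w)\le1/3\quad\text{and}\quad\alpha^{w-1}\ge2/3.$$

A finite admissible interval satisfies $(\alpha p_j)^{w-1}\ge4/9$, and hence $w\le2/(1-\alpha p_j)$. Each system therefore has at most

$$h=3+\max_j\log_2\frac1{1-\alpha p_j}$$

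admissible intervals. Let $H^*$ be the minimum of $H$ over admissible vectors. We can now state the main result.

**Theorem 1.** *In the model of Section 2, for every policy $\pi$ there is an admissible vector $\mathbf w$ such that*

$$u_j(\pi_{\mathbf w})\le d_j(w_j)\le45\,u_j(\pi)\quad\text{for every } j,$$

*and, for every $K$ satisfying the Submodular Condition,*

$$I(\pi_{\mathbf w})\le U(\mathbf w)\le45\,I(\pi).$$

*The interval $w_j$ depends only on $u_j(\pi)$, $p_j$ and $\alpha$. In particular $J^*\le H^*\le45J^*$, and some periodic review policy costs at most $45J^*$.*

The report distributions enter $H$ only through the numbers $y_j(w)$. Up to a constant factor, these numbers are thus all that the minimum cost depends on in the reporting system.

## 4. COMPARISON WITH AN ARBITRARY POLICY

We first divide the cost $U(\mathbf w)$ into shares, one for each system. We then show that a policy which keeps the systems in control must pay a fixed fraction of the total of these shares. The shares are marginal costs taken in a fixed order, as in Edmonds [5].

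For $a\in[0,\infty]^n$, let $R(a)$ contain each $j$ independently with probability $1-e^{-a_j}$, and let $F(a)=EK(R(a))$. The union of independent sets $R(a)$ and $R(b)$ is distributed as $R(a+b)$. Consequently

$$\Delta(a,b)=F(a)+F(b)-F(a+b)=E\bigl[K(R(b))-K(R(b)\mid R(a))\bigr]$$

is nondecreasing in $a$. By symmetry it is nondecreasing in $b$.

Define the rate $\rho_j(v)$ by $1-e^{-v\rho_j(v)}=z_j(v)$, so that

$$\rho_j(v)=-\log p_j-\frac{\log(1-y_j(v))}{v}. \tag{2}$$

This is nonincreasing in $v$, and $\rho_j(1)=\infty$.

Fix $\mathbf w$ and number the systems so that $w_1\le w_2\le\cdots$. Systems with $w_j=\infty$ are given rate zero and are omitted from the sums over $j$ below. For the others write $\rho_j=\rho_j(w_j)$ and $z_j=z_j(w_j)$. For a vector $r$, let $r^{[j]}$ keep the first $j$ coordinates and set the rest to zero. Let $B_j$ and $B_j'$ be independent copies of $R(w_j\rho^{[j-1]})$, and put

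$$\sigma_j=\frac{z_j}{w_j}EK(j\mid B_j),\qquad \sigma_j'=\frac{z_j}{w_j}EK(j\mid B_j\cup B_j'),\qquad S=\sum_j\sigma_j,\qquad S'=\sum_j\sigma_j'.$$

**Proposition 2.** $U(\mathbf w)\le3S$ and $S\le2S'$.

*Proof.* For $r=\rho$ or $r=2\rho$ let

$$S(r)=\sum_j\frac{F(w_jr^{[j]})-F(w_jr^{[j-1]})}{w_j}=\sum_j\frac{1-e^{-w_jr_j}}{w_j}\,EK\bigl(j\mid R(w_jr^{[j-1]})\bigr).$$

Then $S(\rho)=S$. Since $1-e^{-2w_j\rho_j}\le2z_j$, we also have $S(2\rho)\le2S'$.

Let $r_{\le v}$ and $r_{=v}$ keep the coordinates with $w_j\le v$ and $w_j=v$ respectively. We collect the systems with equal intervals, and then shift the index in the negative terms, to obtain

$$S(r)=\sum_v\frac{F(vr_{\le v})-F(vr_{\le v/2})}{v}=\sum_v\frac{\Delta(vr_{\le v},vr_{\le v})}{2v}. \tag{3}$$

The series converge absolutely because $F$ is bounded. The last expression is nondecreasing in $r$, so $S\le S(2\rho)\le2S'$.

For the first claim, $U(\mathbf w)=\sum_vF(v\rho_{=v})/v$, and

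$$F(v\rho_{=v})=F(v\rho_{\le v})-F(v\rho_{\le v/2})+\Delta(v\rho_{=v},v\rho_{\le v/2}).$$

The last term is at most $\Delta(v\rho_{\le v},v\rho_{\le v})$. Dividing by $v$, summing, and using both forms of (3) gives $U(\mathbf w)\le S+2S$. Q.E.D.

The next step is to construct false alarms which no good policy can ignore. The alarms of the test $\varphi$ are not suitable. Much of their probability lies where $\ell$ is far above $\theta$, or near $\theta$, in proportions that depend on the distributions, and a policy may use quite a different test. We use instead alarms with the same total probability whose density is bounded by a multiple of $g_2$.

Fix $j$ and a finite $w$, and write $y=y_j(w)$. We claim that there is a function $\psi$ of $w-1$ reports with

$$0\le\psi\le1,\qquad\int\psi g_1=y,\qquad\psi g_1\le2y\,g_2. \tag{4}$$

If $w=1$ take $\psi=1$, with $g_1=g_2=1$. If $\theta=\infty$ then $y=0$ and we take $\psi=0$. Otherwise take $\psi=2y\,\ell(1-\varphi)$ where $g_1>0$, and $\psi=0$ elsewhere. Since $g_1\le g_2/\theta$ where $\varphi>0$, we have $y\le1/(2\theta)$. Since $\ell\le\theta$ where $\varphi<1$, it follows that $\psi\le1$. Also $\int\psi g_1=2y\int(1-\varphi)g_2=y$, and the last property in (4) is clear.

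Let $\omega_{js}$ be independent uniform variables on $[0,1]$ which the policy does not see. For the window of periods $s,\dots,s+w-1$, define the *warning* $W_{js}$ to be the event that either system $j$ has a shock in the window or

$$\omega_{js}\le\psi(Y^1_{js},\dots,Y^1_{j,s+w-2}).$$

Then $P(W_{js})=z_j(w)$. Warnings do not depend on the policy, and they are independent for different systems and for disjoint windows. Let $N_{js}$ be the event that $\pi$ does not investigate $j$ in the window.

The following proposition uses a change of measure, as lower bounds in change detection usually do (see Lai [8]).

**Proposition 3.** If $w$ is finite and admissible for $j$, then for every policy $\pi$,

$$\langle P(W_{js}\cap N_{js})\rangle\le\frac{3u_j(\pi)}{q_j(w)}\,z_j(w),$$

where the average is over $s$.

*Proof.* We drop the subscript $j$. Let $\mathcal G_s$ be generated by the randomization of the policy, all variables of the other systems, and the variables of this system with time index less than $s$.

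Until this system is investigated, the policy learns about it only through its reports. There is therefore a set $\Gamma_s$, determined by $\mathcal G_s$, consisting of those vectors of reports for periods $s,\dots,s+w-2$ which would lead to no investigation of the system in the window. Let

$$\mu_s=E\int_{\Gamma_s}g_2.$$

Let $Z_s$ be the event that $X_{s-1}=0$ and there is no shock in the window. On $N_s\setminus Z_s$ we have $X_{s+w-1}=1$. On $Z_s$ the reports are the $Y^1$, so $N_s$ occurs exactly when their vector lies in $\Gamma_s$. Conditioning on $\mathcal G_s$ and applying (4) gives

$$P(W_s\cap N_s)\le P(X_{s+w-1}=1)+p^wE\int_{\Gamma_s}\psi g_1\le P(X_{s+w-1}=1)+2p^wy\,\mu_s. \tag{5}$$

Since $\alpha^{w-1}\ge2/3$, the first term has average at most $3u/2$.

To bound $\mu_s$, for $s\le t\le s+w-1$ let

$$D_{st}=\{\xi_s=1,\ \xi_{s+1}=\cdots=\xi_t=0,\ (Y^2_s,\dots,Y^2_{s+w-2})\in\Gamma_s\}.$$

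This event has probability $(1-p)p^{t-s}\mu_s$. By induction over the periods of the window, on $D_{st}$ the system is not investigated, remains out of control, and reports the $Y^2$. In particular $X_t=1$. For fixed $t$ the events $D_{st}$ are disjoint, since $s$ is the time of the last shock up to $t$. Hence

$$u\ge\langle\mu_s\rangle\sum_{k=0}^{w-1}\alpha^k(1-p)p^k\ge\tfrac23\,q(w)\langle\mu_s\rangle.$$

The average of (5) is therefore at most $\tfrac32u+3p^wyu/q(w)$, which is at most $3uz(w)/q(w)$. Q.E.D.

A policy may choose to ignore exactly those warnings which are most expensive to answer. The next proof handles this by comparing with an independent copy of the other systems' warnings.

**Proposition 4.** Suppose that $\mathbf w$ is admissible and that $q_j(w_j)\ge\frac{15}2u_j(\pi)$ whenever $w_j$ is finite. Then $I(\pi)\ge S/15$.

*Proof.* We may assume that some interval is finite, and we let $\bar w$ be the largest finite one. Use windows of length $w_j$ for system $j$. Let $B_{js}$ be the set of $i<j$ such that $W_{i,s+kw_i}$ occurs for some $0\le k<w_j/w_i$. It contains each $i<j$ independently with probability $1-(1-z_i)^{w_j/w_i}$. Thus it is distributed as $B_j$, and it is independent of $W_{js}$.

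Fix an offset $\zeta\in\{0,\dots,\bar w-1\}$. The *windows of $j$* are those which start at some $s\ge0$ with $s\equiv\zeta\pmod{w_j}$. For $i<j$, each window of $j$ is a union of windows of $i$.

Let $A_t'$ consist of those $j\in A_t$ for which $t$ lies in a window of $j$ that has a warning. Let $s_j$ be the start of that window. If $i<j$ both belong to $A_t'$, then $i\in B_{js_j}$. By the Submodular Condition,

$$K(A_t)\ge K(A_t')=\sum_{j\in A_t'}K\bigl(j\mid A_t'\cap\{1,\dots,j-1\}\bigr)\ge\sum_{j\in A_t'}K(j\mid B_{js_j}).$$

Multiply by $\alpha^t$ and sum over $t$, keeping one investigation from each window that has both a warning and an investigation. Since $\alpha^{w_j-1}\ge2/3$,

$$\sum_t\alpha^tK(A_t)\ge\frac23\sum_j\ \sum_{s\equiv\zeta\ (\mathrm{mod}\ w_j)}\alpha^sK(j\mid B_{js})\,1(W_{js}\setminus N_{js}).$$

We take expectations and average over $\zeta$ to obtain

$$I(\pi)\ge\frac23\sum_j\frac1{w_j}\Bigl\langle E\bigl[K(j\mid B_{js})\,1(W_{js}\setminus N_{js})\bigr]\Bigr\rangle. \tag{6}$$

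Now let $B'$ be a copy of $B_{js}$ which is independent of everything else. The quantity $K(j\mid B_{js}\cup B')$ is at most $K(j\mid B_{js})$ and at most $K(j\mid B')$. Therefore

$$K(j\mid B_{js}\cup B')\,1(W_{js})\le K(j\mid B_{js})\,1(W_{js}\setminus N_{js})+K(j\mid B')\,1(W_{js}\cap N_{js}).$$

The left side has expectation $w_j\sigma_j'$. The last term has expectation $P(W_{js}\cap N_{js})\,EK(j\mid B_j)$. By Proposition 3 and the hypothesis, its average over $s$ is at most $\frac25w_j\sigma_j$. Substituting in (6) and using Proposition 2,

$$I(\pi)\ge\tfrac23\bigl(S'-\tfrac25S\bigr)\ge\tfrac23\bigl(\tfrac12-\tfrac25\bigr)S=S/15.\qquad\text{Q.E.D.}$$

*Proof of Theorem 1.* Write $u_j=u_j(\pi)$. Let $v_j$ be the least power of two with $q_j(v_j)\ge\frac{15}2u_j$. Set $w_j=v_j$ if $v_j$ exists and is admissible, and $w_j=\infty$ otherwise. Propositions 2 and 4 give $U(\mathbf w)\le3S\le45I(\pi)$.

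It remains to bound $d_j(w_j)$. If $v_j$ does not exist, then $\bar u_j\le1\le\frac{15}2u_j$. If $v_j=1$, then $d_j(w_j)=0$. In the remaining case

$$q_j(v_j)\le2q_j(v_j/2)<15u_j,$$

so it suffices to show that $d_j(w_j)\le3q_j(v_j)$. This holds by definition if $v_j$ is admissible, and it is trivial if $q_j(v_j)>1/3$. Otherwise $\alpha^{v_j}<2/3$. Since $q_j(t+1)\le(\lfloor t/v_j\rfloor+1)\,q_j(v_j)$, we then have

$$d_j(\infty)=\bar u_j\le\frac{q_j(v_j)}{1-\alpha^{v_j}}\le3q_j(v_j).$$

The remaining statements follow from Proposition 1. Q.E.D.

The *average cost* of a policy is the upper limit of its expected cost per period over the first $T$ periods, as $T\to\infty$.

**Corollary.** *In the model of Section 2, some periodic review policy has average cost at most 45 times the infimum over all policies.*

*Proof.* The condition $q_j(w)\le1/3$ confines the admissible vectors to a finite set which does not depend on $\alpha$. One vector $\mathbf w$ therefore satisfies $J(\pi_{\mathbf w})\le45J^*$ along a sequence $\alpha\to1$. At the ends of the common review cycles, the states under $\pi_{\mathbf w}$ form a finite Markov chain. Hence its average cost exists as a limit and equals $\lim_{\alpha\to1}J(\pi_{\mathbf w})$. For any $\pi$, the Abelian inequality says that $\limsup_{\alpha\to1}J(\pi)$ is at most the average cost of $\pi$. Q.E.D.

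## 5. A COMPUTATIONAL PROCEDURE

Theorem 1 reduces the problem to minimizing $H$, but there may be exponentially many admissible vectors. We relax the choice of intervals to a convex program of the kind used by Chekuri and Ene [2] for submodular cost allocation.

Let $x_{jv}\ge0$ be the weight given to the admissible interval $v$ for system $j$. These weights, including $x_{j\infty}$, sum to one for each $j$. Define

$$G(x)=\sum_v\int_0^1K_v(\{j:x_{jv}>\lambda\})\,d\lambda+\sum_jc_j\sum_{v\le\infty}d_j(v)\,x_{jv}.$$

At points with coordinates 0 and 1, $G$ agrees with $H$. Each integral is the Lovász extension of $K_v$ and is convex [9]. A subgradient of it is obtained by ordering the systems by decreasing $x_{jv}$ and giving each system its marginal $K_v$-cost over its predecessors.

**Proposition 5.** Let $w_j$ be the least interval with $\sum_{v\le w_j}x_{jv}\ge3/4$. Then $H(\mathbf w)\le4G(x)$.

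*Proof.* More than a quarter of the weight of system $j$ lies on intervals at least $w_j$, and $d_j$ is nondecreasing. Hence $d_j(w_j)\le4\sum_{v\le\infty}d_j(v)x_{jv}$.

Form the rates $\rho_j$ and the shares $\sigma_j$ for $\mathbf w$ as in Section 4. Fix a finite $v$ and a set $A\subseteq\{j:v\le w_j<\infty\}$, and let $r$ be the restriction of $\rho$ to $A$. By (2), $\rho_j(v)\ge\rho_j$ on $A$, so

$$K_v(A)\ge\frac{F(vr)}v=\sum_{j\in A}\frac{1-e^{-v\rho_j}}{v}\,EK\bigl(j\mid R(vr^{[j-1]})\bigr)\ge\sum_{j\in A}\sigma_j.$$

The last step holds because $(1-e^{-v\rho_j})/v$ is nonincreasing in $v$ and $vr^{[j-1]}\le w_j\rho^{[j-1]}$.

Since $K_v$ is nondecreasing, the integral for $v$ in $G$ is therefore at least $\sum_{j:\,v\le w_j<\infty}\sigma_jx_{jv}$. The sum of these over $v$ is at least $\frac34S$, which is at least $U(\mathbf w)/4$ by Proposition 2. Q.E.D.

We minimize $G$ by simulation, using the following standard result (Nemirovski, Juditsky, Lan and Shapiro [13]). Suppose that a convex function is minimized over a compact convex set of diameter at most $D$, and that unbiased subgradient estimates of norm at most $L$ are available. Take $T$ projected subgradient steps with step size $D/(L\sqrt T)$. Then the average of the iterates has expected error at most $DL/\sqrt T$.

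**The Periodic Review Algorithm**

*Step 0.* For each admissible interval compute

$$M_j(v)=z_j(v)K(\{j\})/v+c_jd_j(v),$$

where the first term is zero for $v=\infty$. Let $M=\sum_j\min_vM_j(v)$, the minimum including $v=\infty$. If $M=0$, give each system a minimizing interval and stop. Otherwise discard every pair $(j,v)$ with $M_j(v)>M$, and choose any feasible $x$ on the remaining pairs.

*Step 1.* For each finite $v$, order the systems which retain $v$ by decreasing $x_{jv}$. Draw a set $R$ containing each of them independently with probability $z_j(v)$. Let $R_j$ be the members of $R$ which precede $j$, and set

$$\gamma_{jv}=\frac{z_j(v)}vK(j\mid R_j)+c_jd_j(v).$$

If $j$ retains $\infty$, set $\gamma_{j\infty}=c_j\bar u_j$. Take a projected subgradient step using $\gamma$, with $D=\sqrt{2n}$ and $L=M\sqrt{nh}$. Perform this step $T=\lceil2n^4h/\varepsilon^2\rceil$ times.

*Step 2.* Average the iterates and round the average as in Proposition 5.

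**Theorem 2.** *Consider the discounted model of Section 2, and let $0<\varepsilon\le1$. Suppose that the sizes $y_j(v)$ are given for the admissible intervals and that $K$ can be evaluated on any set. The algorithm uses $O(n^5h^2/\varepsilon^2)$ evaluations of $K$ and a number of arithmetic operations polynomial in $n$, $h$ and $1/\varepsilon$. Its output satisfies*

$$E\,J(\pi_{\mathbf w})\le180(1+\varepsilon)J^*.$$

*Proof.* Monotonicity and subadditivity of the $K_v$ give

$$\max_jM_j(w_j)\le H(\mathbf w)\le\sum_jM_j(w_j).$$

This settles the case $M=0$. It also shows that $M/n\le H^*\le M$, and that a minimizer of $H$ uses no discarded pair. The minimum of $G$ on the remaining pairs is therefore at most $H^*$.

The vector $\gamma$ is an unbiased estimate of a subgradient. It has at most $nh$ coordinates, and $0\le\gamma_{jv}\le M_j(v)\le M$, so its norm is at most $L$. The feasible set is a product of $n$ simplices and has diameter at most $D$. Hence the average iterate $\bar x$ satisfies

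$$EG(\bar x)\le H^*+Mn\sqrt{2h/T}\le H^*+\varepsilon M/n\le(1+\varepsilon)H^*.$$

Propositions 1 and 5 and Theorem 1 now give the bound. Each iteration requires $O(nh)$ evaluations of $K$, together with sorting and projection onto simplices. Q.E.D.

*Comment.* The running time is logarithmic in the effective horizon raised to a fixed power, and no posterior probability is ever computed. Finding $y_j(v)$ is a fixed-sample problem for one system, whose cost is not counted in Theorem 2. The size has the closed form of Section 3 for normal reports, and it is given by binomial tails when there are two outcomes as in [1].

## 6. TWO EXAMPLES

Both examples use the average cost criterion, and we write $\delta=1-p$.

**Example 1.** The Markovian control of Dittman and Prakash [3] bases each decision on the latest report alone. We show that such rules have no constant guarantee, so that accumulating reports over a review interval is essential.

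Take one system with $K=c=1$ and the report distributions of the example in [1]. The report is 0 or 6, and 6 has probability .4 in control and .5 out of control. Suppose that a rule based on the latest report investigates with probability $y$ after a period in control and $\beta$ after a period out of control. The likelihood ratio lies between $5/6$ and $5/4$, so $5y/6\le\beta\le5y/4$.

The investigation cost is at least $5y/6$, and the fraction of time out of control is

$$\frac{\delta(1-y)}{\beta+\delta(1-y)}.$$

Considering $y\ge\sqrt\delta$ and $y<\sqrt\delta$ separately, we find that the average cost is at least $\sqrt\delta/2$ when $\delta\le1/16$.

Now consider the test which investigates when at least half of $w-1$ reports equal 6. It has power at least $1/2$, so Hoeffding's inequality gives $y(w)\le e^{-(w-1)/50}$. Let $w$ be the least power of two exceeding $1+50\log(1/\delta)$. By the proof of Proposition 1, periodic review costs at most

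$$z(w)/w+3q(w)=O(\delta\log(1/\delta)).$$

The ratio of the two costs is unbounded as $\delta\to0$.

**Example 2.** We show that the Corollary fails for costs which are only nondecreasing and subadditive. Take groups $N_1,\dots,N_m$ with $|N_i|=2^i$ and $m\ge1024$, and let

$$K(A)=\max_i|A\cap N_i|.$$

The reports are uninformative. Put $C=\sqrt m/32$, take $\delta<1/(16C2^m)$, and let $c_j=1/(m\delta4^i)$ for $j\in N_i$.

Investigating one member of each group in every period, in rotation, costs 1 per period. It leaves each member of $N_i$ out of control with probability at most $\delta2^i$, so its average cost is at most 2.

Suppose that a periodic review policy has average cost at most $C$. At least $m/2$ groups then have excess operating cost at most $2C/m$. In each such group $N_i$, at least half of the systems are out of control a fraction at most $4C\delta2^i<1/4$ of the time. A system with interval $w\ge2$ is out of control a fraction at least

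$$\tfrac12(1-p^{w/2})\ge\tfrac14\min(1,\delta w/2)$$

of the time. These systems therefore have $w_j\le32C2^i$.

Let $Q$ be the power of two with $32C\le Q<64C$. The periods in which $t+1$ is an odd multiple of $Q2^i$ have frequency $1/(Q2^{i+1})$, and they are disjoint for different $i$. In each of them at least $2^{i-1}$ members of $N_i$ are reviewed, and each is investigated with probability at least $1/2$. Each of the $m/2$ groups thus accounts for an investigation cost of at least $1/(8Q)$. The total is at least $m/(16Q)>C$, which is a contradiction.

Every periodic review policy therefore costs more than $\sqrt m/64$ times the minimum.
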